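# A single pendant clique creates large illusory communities in message-passing for modularity on random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Moore call community structure significant when belief propagation (BP) for modularity converges to a nontrivial fixed point, the retrieval state. We ask how little structure is needed to pass this test with high modularity. For two groups on a random $d$-regular graph, it is enough to attach, by a single edge, one clique on $k$ nodes with $2+\sqrt{d-1}<k\le d+1$. In an explicit interval of temperatures ending at the spin-glass transition, we prove that parallel BP with a self-consistent field converges from small random messages to a stable retrieval state. The state is localized, yet its partition splits the whole graph into two groups of linear size, with modularity bounded away from zero. We compute the sizes and the modularity from a semistable law that governs the marginals of typical nodes. As the spin-glass transition is approached, the modularity tends to $(2/\pi)\arctan(1/\sqrt{d-1})$. Moving the clique to another random node gives an independent partition. A small positive density of large cliques gives exponentially many stable retrieval states, typically uncorrelated with each other.

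*Significance:* Convergence of BP together with a high retrieval modularity has been taken as evidence that a network has large communities. We show that seven edges added to a random 4-regular graph produce both signs, at temperatures just above the spin-glass transition. The modularity can be as high as that of planted communities in the detectable regime of the block model.

---

The modularity [1] is a standard score for partitions of a network, but even random graphs have partitions that score well [2]. Zhang and Moore [3] proposed a remedy. They treat the modularity as a Hamiltonian, estimate the marginals of its Gibbs distribution with BP, and assign each node to its most likely group. On random graphs they find that BP either returns uniform marginals or fails to converge. On graphs with communities there is a third possibility, a *retrieval state*. They take its existence as the definition of significance, and the modularity of the resulting partition as a measure of how much structure there is.

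On this basis they report large communities in networks where Leskovec et al. [4] had found none. The picture in [4] is an expander-like core with many *whiskers*, small subgraphs attached by one edge. This raises a question that does not seem to have been asked: what does the algorithm return on a random graph with a whisker?

Part of the answer is known. Linearized BP is governed by the non-backtracking matrix [5]. Small cliques give this matrix and its relatives localized eigenvectors, which mislead spectral methods [6–8] and have motivated robust algorithms [9,10]. So a clique can destabilize the uniform solution. This does not tell us where nonlinear BP goes, or which partition it returns. One might expect a localized state to give a tiny group and a modularity near zero.

We show that it gives two large groups instead. The retrieval partition depends only on the signs of the biases, and these signs are organized across the entire graph. Schülke and Ricci-Tersenghi [11] noted that numerical error can produce a very small retrieval modularity in the paramagnetic phase. The states found here are exact, stable fixed points, and their modularity is of order one.

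## I. Results

### A. The algorithm and the graph

We use $q=2$ groups. Write the difference between the two probabilities in the message from $i$ to $j$ as $\tanh x_{i\to j}$, and the same difference in the marginal of $i$ as $\tanh h_i$. At inverse temperature $\beta>0$, set
$$J=\beta/2,\qquad \lambda=\tanh J,\qquad f(x)=\tanh^{-1}(\lambda\tanh x).$$
On a graph with $m$ edges and degrees $d_i$, the equations of [3] become
$$x_{i\to j}\leftarrow\sum_{l\in\partial i\setminus j}f(x_{l\to i})-Jd_i\theta, \tag{1}$$
$$h_i=\sum_{l\in\partial i}f(x_{l\to i})-Jd_i\theta,\qquad \theta=\frac1{2m}\sum_i d_i\tanh h_i. \tag{2}$$
Given the messages, (2) determines the field $\theta$ uniquely, by monotonicity. In each iteration we solve (2) and then apply (1) to all messages in parallel. The fixed points do not depend on this schedule.

The *factorized* fixed point is $x=0$. A fixed point is *stable* if all nearby trajectories converge to it exponentially fast. The *retrieval partition* groups the nodes by the sign of $h_i$.

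Let $G$ be a uniformly random $d$-regular graph on $n$ nodes, with $d\ge3$ and excess degree $c=d-1$. A whisker is a new clique on $k\ge4$ nodes, joined by one edge to a node of $G$, its *anchor*. Let $G^+$ be $G$ with $r$ whiskers at distinct, uniformly random anchors. Two inverse temperatures matter:
$$\beta^*=\log\frac{\sqrt c+1}{\sqrt c-1},\qquad \beta_{\rm R}=\log\frac{k-1}{k-3}. \tag{3}$$
The first is the spin-glass transition of [3], where $c\lambda^2=1$. At the second, $(k-2)\lambda=1$. We have $\beta_{\rm R}<\beta^*$ exactly when $k>2+\sqrt c$. "With high probability" (w.h.p.) refers to $n\to\infty$ with the other parameters fixed.

### B. Results on a bounded number of whiskers

**Theorem 1.** *Fix $d,k,r$ and $0<\beta<\beta^*$. Start BP on $G^+$ from independent messages uniform on $[-\epsilon,\epsilon]$.*

*(a) If $r=0$ or $\beta<\beta_{\rm R}$, and $\epsilon$ is small enough, then w.h.p. BP converges to the factorized fixed point.*

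*(b) If $r\ge1$ and $\beta>\beta_{\rm R}$, then w.h.p. for each $\sigma\in\{\pm1\}^r$ there is a stable fixed point $x^\sigma$ whose messages inside the $a$-th clique have sign $\sigma_a$. BP converges to one of these with probability tending to $1$ as $n\to\infty$ and then $\epsilon\to0$.*

*In both cases $O(\log n)$ iterations give any inverse-polynomial accuracy.*

Thus one whisker with $k>2+\sqrt c$ opens a retrieval phase. To describe its partition we assume $c\lambda>1$, which is automatic in case (b) when $k\le d+1$. Let $P_t$, for $t\in\mathbb Z$, be independent Poisson variables with means $c^t/n$, and define
$$X=\sum_{t\in\mathbb Z}\lambda^t\left(P_t-\frac{c^t}{n}\right). \tag{4}$$
The terms with $t<0$ converge in $L^1$ because $c\lambda>1$. The others converge in $L^2$ because $c\lambda^2<1$.

Informally, $P_t$ counts the non-backtracking walks of length $t$ from an anchor to a typical edge. Each walk carries a bias proportional to $\lambda^t$, and the field subtracts the mean. The law of $X$ is semistable [12], with index $\alpha=\log c/\log(1/\lambda)\in(1,2)$ and scale $n^{-1/\alpha}$.

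**Theorem 2.** *Fix $d,k$, $r\ge1$, $\sigma$, and $\beta_{\rm R}<\beta<\beta^*$ with $c\lambda>1$. Let $Y=\sum_a\sigma_aX_a$, where the $X_a$ are independent copies of $X$, and let $Y'$ be an independent copy of $Y$. Up to errors that vanish in probability, the retrieval partition of $x^\sigma$ has a fraction $p_n$ of the nodes in its first group and has modularity $Q_n$, where*
$$p_n=\Pr[Y+\lambda Y'>0],\qquad Q_n=2\left(\Pr[Y+\lambda Y'>0,\ Y'+\lambda Y>0]-p_n^2\right). \tag{5}$$
*These depend on $n$ only through the fractional part of $\log_c n$. Each of $p_n$, $1-p_n$ and $Q_n$ is bounded below by a positive constant. As $\beta\uparrow\beta^*$, uniformly in $n$,*
$$p_n\to\frac12,\qquad Q_n\to\frac2\pi\arctan\frac1{\sqrt c}. \tag{6}$$

The state is nevertheless localized, and its two groups are not a feature of $G$.

**Corollary 3.** *Under the assumptions of Theorem 2, $\sum_i\tanh^2h_i=O(1)$ w.h.p. If $r=1$ and the whisker is moved to another random anchor in the same $G$, the normalized mutual information between the two retrieval partitions tends to $0$ in probability.*

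### C. Comparison with the stochastic block model

In the symmetric two-group block model with excess degree $c$, the planted partition has modularity $1/(2\sqrt c)$ at the detectability threshold [3]. The limit (6) is strictly larger, since $\frac2\pi\arctan x>x/2$ for $0<x<1$. So the illusory partition can outscore planted partitions that are detectable.

For instance, take $d=k=4$ and $r=1$, which adds seven edges. The retrieval phase covers $1.099\approx\beta_{\rm R}<\beta<\beta^*\approx1.317$, and the limit (6) is exactly $1/3$. The main example of detectable communities in [3] also has $c=3$. Its retrieval phase begins at $\beta=1.072$, and its planted modularity is also $1/3$.

In their experiments on real networks, Zhang and Moore compute $\beta^*$ from the average degree rather than the excess degree. For average degree $d$ this gives $\lambda=1/\sqrt d$. Theorems 1(b) and 2 apply at that temperature whenever $k>2+\sqrt d$.

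The constant in (6) also arises from bisecting a regular graph by the sign of a Gaussian wave at the edge of the spectrum [13,14]. For $\beta<\beta^*$, (4) is a heavy-tailed counterpart of that wave.

### D. Results on a positive density of whiskers

Schülke and Ricci-Tersenghi [11] merge two groups when their marginals are close in mean square. By Corollary 3, this rule discards the states above once $n$ is large. With more whiskers the mean square stays positive, and there is still no consensus.

**Theorem 4.** *Fix $d$ and $0<\beta<\beta^*$. Take $k$ large enough and then $\rho>0$ small enough, and give each node of $G$ a whisker independently with probability $\rho$. Then w.h.p. every sign vector $\sigma$ has a stable fixed point $x^\sigma$ with those signs in the cliques. For uniformly random $\sigma$, the average of $\tanh^2h_i$ over the nodes of $G$ converges in probability to a positive constant. For two independent uniform sign vectors, the fraction of nodes of $G$ on which the retrieval partitions agree converges in probability to $1/2$.*

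## II. Discussion

A pendant clique is unlikely in a random graph, so BP is not wrong to react to it. The error lies in reading the resulting partition as large-scale structure. A bounded number of whiskers changes the Hamiltonian by $O(1)$, and hence changes the Gibbs probability of each partition of $G$ by at most a constant factor. Rounding the marginals turns this small change into a modularity of order one.

We do not claim that the communities reported in [3] are illusory. Our results show that convergence and retrieval modularity alone cannot settle the matter. They suggest also reporting the size of the marginals, as in [11], and checking that the partition survives the removal of whiskers.

We have not treated the endpoint $\beta=\beta^*$, more than two groups, or convergence under other update schedules. Erdős–Rényi graphs would also need a different argument, since their high-degree nodes violate the norm bound (7) below.

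## III. Methods

### A. Notation and spectral bounds

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_1$ for the $\ell^1$ norm. Constants may depend on $d,\beta,k$, and on $r$ unless $r$ appears in the bound. The function $f$ is odd, and strictly concave on $[0,\infty)$. It satisfies $|f|\le J$, $0<f'\le\lambda$, and $f(x)=\lambda x+O(x^3)$.

The non-backtracking matrix of $G$ acts by $(Bu)_{i\to j}=\sum_{l\in\partial i\setminus j}u_{l\to i}$. Its rows and columns sum to $c$, so it commutes with the projection $\Pi$ onto constant vectors. We use two known results.

* **Rigidity** [15,16]. For some $\omega>0$, w.h.p. every nontrivial adjacency eigenvalue of $G$ is within $n^{-\omega}$ of the corresponding quantile of the Kesten–McKay law, which is supported on $[-2\sqrt c,2\sqrt c]$.
* **Block form** [17, Proposition 3.1]. On the orthogonal complement of the constants, $B$ is unitarily similar to a direct sum of scalars $\pm1$ and triangular $2\times2$ blocks. Each block has an off-diagonal entry of modulus less than $2c$. Its diagonal entries are the roots of $z^2-\xi z+c$, for a nontrivial adjacency eigenvalue $\xi$.

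Together they imply that for each $\eta>0$, w.h.p.,
$$\|B^t(1-\Pi)\|\le C_\eta(\sqrt c+\eta)^t\quad\text{for all }t\ge0. \tag{7}$$

Put $\ell=\lfloor\log_cn\rfloor$ and $R=\lfloor\ell/5\rfloor$. For fixed $r$, the balls of radius $R+2$ in $G$ around the anchors have $O(n^{1/5})$ nodes, and w.h.p. they are disjoint trees.

Differentiating (2) gives
$$\frac{\partial\theta}{\partial x_{l\to i}}=\frac{d_i\,f'(x_{l\to i})\operatorname{sech}^2h_i}{2m+J\sum_jd_j^2\operatorname{sech}^2h_j}. \tag{8}$$
Each of these derivatives is $O(1/n)$, so $\|\nabla\theta\|=O(n^{-1/2})$.

### B. Stability of BP on the random graph

Let $\Phi(u)=Bf(u)-Jd\,\theta_0(u)\mathbf 1$ be one iteration on $G$ alone, with field $\theta_0$. The next lemma requires only that the messages be small in mean square.

**Lemma 1.** *Let $\beta<\beta^*$. There are $\delta>0$, $\gamma\in(\lambda\sqrt c,1)$ and $C$, depending only on $d$ and $\beta$, such that w.h.p. the following holds. If $u^{t+1}=\Phi(u^t)+s^t$ and $v^{t+1}=\Phi(v^t)+\tilde s^t$, and all of $u^0,v^0,s^t,\tilde s^t$ have norm at most $\delta\sqrt n$, then*
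$$\|u^t-v^t\|\le C\gamma^t\|u^0-v^0\|+C\sum_{j<t}\gamma^{t-j}\|s^j-\tilde s^j\|. \tag{9}$$

*Proof.* By (8), the Jacobian of $\Phi$ at zero is $L=\lambda B-\mu\Pi$, with $\mu=\lambda Jd^2/(1+Jd)$. Its eigenvalue on the constants is
$$\lambda_0=\lambda\,\frac{c-Jd}{1+Jd}.$$
Since $\lambda c<Jd$ and $\lambda<1$, we have $|\lambda_0|<1$. By (7), there is $\gamma_0<1$ such that $\|L^t\|$ and $\|(\lambda B)^t(1-\Pi)\|$ are at most $C\gamma_0^t$. Equation (8) also gives
$$\|\nabla\theta_0(u)-\nabla\theta_0(0)\|\le C\|u\|/n. \tag{10}$$

Suppose $\|u\|\le\eta^2\sqrt n$, with $\eta$ small. The set $S$ of edges with $|u_e|>\eta$ has at most $\eta^2n$ elements. Up to $O(\eta)$ in norm, the Jacobian at $u$ is
$$M=L-\lambda BE=\lambda B(1-E)-\mu\Pi,$$
where $E$ is diagonal, has entries in $[0,1]$, and is supported on $S$. For $T$ such matrices, telescoping gives
$$M_T\cdots M_1=L^T-\sum_{j=1}^T\left(M_T\cdots M_{j+1}\,\lambda BE_j\right)L^{j-1}.$$

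Expand the factor in parentheses using $M_i=\lambda B(1-E_i)-\mu\Pi$, and note that $\|\Pi E_j\|\le\eta$. In a term containing $\Pi$, the matrix to the right of the rightmost $\Pi$ lies entrywise between $0$ and $(\lambda B)^pE_j$ for some $p\le T$. Since $\Pi B=c\Pi$, such a term has norm $O_T(\eta)$. The one term without $\Pi$ lies entrywise between $0$ and $(\lambda B)^{T-j+1}E_j$, so its norm is at most $C\gamma_0^{T-j+1}+O_T(\eta)$.

Hence any product of $T$ Jacobians taken in this ball has norm at most $C(T+1)\gamma_0^T+O_T(\eta)$. Choose $T$ and then $\eta$ to make this at most $1/2$.

The difference $u^t-v^t$ evolves by averages of Jacobians along segments, and products of such averages obey the same bound. This proves (9) up to and including the first time that either trajectory leaves the ball. Comparing each trajectory with the zero trajectory shows that neither leaves it if $\delta$ is small. ∎

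### C. Convergence to the retrieval state

Split the messages on $G^+$ as $x=(u,y,z,b)$. Here $u$ lives on $G$, $y$ lives inside the cliques, $z_a$ goes from the anchor $o_a$ to its clique, and $b_a$ goes back. Let $\chi_a$ be the indicator of the $d$ edges of $G$ directed out of $o_a$. Then $u^{t+1}=\Phi(u^t)+s^t$, where
$$s=\sum_a\big(f(b_a)-J\theta\big)\chi_a-Jd\,\big(\theta-\theta_0(u)\big)\mathbf 1. \tag{11}$$
The two fields satisfy
$$|\theta-\theta_0|\le Cr/n,\qquad\|\nabla(\theta-\theta_0)\|\le C\sqrt r/n. \tag{12}$$
The first bound holds because the monotone equations defining the two fields differ by $O(r/n)$. For the second, compare the two versions of (8): $O(r)$ entries differ by $O(1/n)$, and the rest by $O(r/n^2)$. In particular $\|s\|\le C\sqrt r$, whatever the cliques do.

Write $\Delta$ for the difference between two trajectories. In a tree-like ball with no other anchor, a message directed toward the anchor depends only on other such messages and on the field. Unrolling (1) for $D$ steps and applying Cauchy–Schwarz to the $dc^D$ edges reached gives
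$$\sum_{i}|\Delta u^t_{i\to o_a}|\le\sqrt d\,(\lambda\sqrt c)^D\|\Delta u^{t-D}\|+Cc^D\max_{t-D\le j<t}|\Delta\theta^j|. \tag{13}$$
The norm on the right may be restricted to those $dc^D$ edges. The bound also holds when one of the two trajectories runs on $G$ alone.

**Lemma 2.** *Consider two trajectories on $G^+$ that satisfy the hypothesis of Lemma 1. Suppose that for each clique, the messages inside it stay, in both trajectories, in one interval on which $(k-2)f'\le\kappa<1$. Let $D\ge0$ be an integer with*
$$C_0\,\frac{\kappa}{1-\kappa}\left(\frac{\lambda\sqrt c}{\gamma}\right)^D\le\frac12, \tag{14}$$
*where $C_0$ is a constant depending only on $d$ and $\beta$. If $D\ge1$, suppose that the balls of radius $D+1$ around the anchors are disjoint trees. Then, if $r/n$ is small enough,*
$$\|\Delta x^t\|\le C\gamma_1^t\|\Delta x^0\|,\qquad\gamma_1=\tfrac12\big(1+\max(\gamma,\kappa)\big).$$
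*Here $C$ and the bound on $r/n$ depend only on $d,\beta,k,\kappa,D$. If the assumption on the cliques holds before time $N$, the conclusion holds up to time $N$.*

*Proof.* Let $[w]=\max_{t\le N}\gamma_1^{-t}\|\Delta w^t\|$, and put $\mathcal E=\|\Delta x^0\|+\sqrt{r/n}\,[x]$. By (8) and (12), every term involving the fields below is $O(\mathcal E)$. With $C_1$ depending only on $d$ and $\beta$,
$$[u]\le C_1[b]+O(\mathcal E),\qquad [b]\le\frac{C_1\kappa}{\sqrt k}[y]+O(\mathcal E),$$
$$[y]\le\frac{C_1\sqrt k}{1-\kappa}[z]+O(\mathcal E),\qquad [z]\le C_1\left(\frac{\lambda\sqrt c}{\gamma}\right)^D[u]+O(\mathcal E).$$
The first inequality follows from (9) and (11). The second and third follow from (1), since the non-backtracking matrix of a clique has norm $k-2$. The last follows from (13); the first $D$ iterations contribute only $O(\|\Delta x^0\|)$.

Take $C_0=C_1^4$. By (14), the product of the four coefficients is at most $1/2$, so $[x]=O(\mathcal E)$. For small $r/n$ this gives $[x]=O(\|\Delta x^0\|)$. ∎

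*Proof of Theorem 1.* For (a), compare with the zero trajectory. Use Lemma 1 if $r=0$, and otherwise Lemma 2 with $\kappa=(k-2)\lambda$ and a large constant $D$.

For (b), put $g=(k-2)\lambda>1$. Let $y_*$ be the positive solution of $y_*=(k-2)f(y_*)$. By strict concavity, $(k-2)f'\le\kappa<1$ on an open interval $I$ around $y_*$. The messages in a clique obey
$$y^{t+1}=B_Kf(y^t)+\zeta^t, \tag{15}$$
where $B_K$ is the non-backtracking matrix of the clique, and $\zeta^t$ collects the terms in $f(z^t)$ and $\theta^t$.

*The input $\zeta^t$ stays small.* Let $v^t$ be the trajectory on $G$ alone with $v^0=u^0$. Lemma 1 gives
$$\|v^t\|\le C\epsilon\gamma^t\sqrt n,\qquad\|u^t-v^t\|\le C,$$
and hence $\theta^t=\theta_0(v^t)+O(n^{-1/2})$. Apply (13) with $D=\min(t,R)$. For some $\nu>0$, and uniformly in $t$, we get
$$\zeta^t=\bar\zeta^t+O(n^{-\nu}),$$
where $\bar\zeta^t$ is computed from $v$ and $z^0$ and does not depend on $y^0$. The anchors are uniform and independent of $v$, so averaging over them gives $\mathbb E\sum_t\|\bar\zeta^t\|\le C\epsilon$. Thus for any $K\ge1$, with probability at least $1-C/K-o(1)$, we have $\|\zeta^t\|\le K\epsilon$ for all $t$.

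*Each clique chooses a sign.* The matrix $B_K/(k-2)$ is doubly stochastic and, as $k\ge4$, primitive. Linearizing (15) for a fixed number $T$ of steps gives
$$g^{-T}y^T=\big(\operatorname{mean}(y^0)+\xi_T\big)\mathbf 1+K\epsilon\,o_T(1)+O_{T,K}(\epsilon^3+n^{-\nu}).$$
Here $\xi_T=\sum_{t<T}g^{-t-1}\operatorname{mean}(\bar\zeta^t)$ is independent of $y^0$, and $o_T(1)\to0$ as $T\to\infty$. The density of $\operatorname{mean}(y^0)$ is at most $C/\epsilon$. So the coefficient of $\mathbf 1$ has modulus at least $\epsilon/K$, except with probability $C/K$.

Choose $T$ large and then $\epsilon$ small. At time $T$ the messages in clique $a$ then have a common sign $\sigma_a$ and modulus at least $2K\epsilon/(g-1)$. From then on, their moduli are bounded below and above by iterates of the increasing maps $y\mapsto(k-2)f(y)\mp K\epsilon$. These iterates converge to $y_*+O(K\epsilon)$. Hence, after a time independent of $n$, the messages stay in $\sigma_aI$.

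*Convergence.* Apply Lemma 2 from this time on. Comparing a trajectory with its time shift shows that it converges exponentially fast. Comparing two trajectories shows that the limit depends only on $\sigma$. The initial distance is $O(\sqrt n)$, which gives the bound on the number of iterations. The failure probability is at most $C/K+o(1)$, and $K$ can be taken arbitrarily large as $\epsilon\to0$.

*Every $\sigma$ occurs.* Start from $u=z=b=0$, with $y=\sigma_ay_*$ in clique $a$. Then $v^t=0$, so $\zeta^t=O(n^{-\nu})$ and the clique messages stay within $O(n^{-\nu})$ of their initial values. The trajectory converges to a fixed point $x^\sigma$ with
$$\|u\|\le C,\qquad\theta=O(n^{-1/2}),\qquad b_a=\sigma_a(k-1)f(y_*)+O(n^{-\nu}). \tag{16}$$
By the last sentence of Lemma 2, a trajectory started close to $x^\sigma$ never leaves the intervals $\sigma_aI$. So $x^\sigma$ is stable. ∎

### D. The messages far from the whiskers

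From now on $c\lambda>1$. Typical messages have size $\lambda^\ell$, far below the errors in (16), so finding their signs takes a finer estimate. Define
$$\mathcal G=\sum_{t\ge0}(\lambda B)^t(1-\Pi).$$

**Lemma 3.** *There are numbers $A_n\to A>0$ such that w.h.p. the fixed point $x^\sigma$ satisfies*
$$\Big\|u-A_n\sum_a\sigma_a\mathcal G\chi_a\Big\|_1=o(n\lambda^\ell).$$

*Proof.* Let $\phi_0=f((k-1)f(y_*))$ and $\phi_{t+1}=f(\phi_t)$. Since $f(x)=\lambda x(1-O(x^2))$, the sequence $\lambda^{-t}\phi_t$ decreases to a limit $A>0$, with error $O(\lambda^{2t})$. Set $A_n=\lambda^{-R-1}\phi_{R+1}$.

For $t\le R+1$, the vector $B^t\chi_a$ is the indicator of the outward edges at distance $t$ from $o_a$. Put
$$\tilde u=\sum_a\sigma_a\sum_{t\le R}\phi_tB^t\chi_a.$$
Then $\tilde u=\Phi(\tilde u)+\tilde s$, where
$$\tilde s=\sum_a\sigma_a\left(\phi_0\chi_a-\phi_{R+1}B^{R+1}\chi_a\right)+Jd\,\theta_0(\tilde u)\mathbf 1.$$
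The term with $\phi_{R+1}$ has norm $O((\lambda\sqrt c)^R)$, and $|\theta_0(\tilde u)|\le C\|\tilde u\|_1/n=O(n^{-4/5})$. With (11), (12) and (16), this gives $\|s-\tilde s\|=O(n^{-\nu})$, after decreasing $\nu$ if necessary. Lemma 1, applied to the two constant trajectories, yields $\|u-\tilde u\|=O(n^{-\nu})$.

Write $f(x)=\lambda x+F(x)$, so that $|F(x)-F(x')|\le C|x-x'|(|x|+|x'|)$. The fixed-point equation is
$$u=\lambda Bu+w-Jd\theta\mathbf 1,\qquad w=BF(u)+\sum_a\big(f(b_a)-J\theta\big)\chi_a. \tag{17}$$
Hence $(1-\Pi)u=\mathcal Gw$. By Cauchy–Schwarz, $\|F(u)-F(\tilde u)\|_1=O(n^{-\nu})$. Therefore $\|w-\tilde w\|_1=O(n^{-\nu})$, where
$$\tilde w=\sum_a\sigma_a\Big(\phi_0\chi_a+\sum_{t\le R}(\phi_{t+1}-\lambda\phi_t)B^{t+1}\chi_a\Big).$$

Each column of $B^t(1-\Pi)$ has $\ell^1$ norm at most $2c^t$, and by (7) also at most $C_\eta\sqrt n(\sqrt c+\eta)^t$. Use the first bound for $t\le\ell$ and the second for $t>\ell$. For small $\eta$, this shows that $\mathcal G$ has norm $O(n^{1+\nu/2}\lambda^\ell)$ as an operator on $\ell^1$. Thus $\|\mathcal G(w-\tilde w)\|_1=o(n\lambda^\ell)$.

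The coefficients of $\mathcal G\tilde w$ telescope:
$$\mathcal G\tilde w=A_n\sum_a\sigma_a\mathcal G\chi_a+\sum_a\sigma_a\sum_{t\le R}(\phi_t-A_n\lambda^t)B^t(1-\Pi)\chi_a.$$
The last sum has $\ell^1$ norm at most $C\sum_t\lambda^{3t}c^t=O(1)$.

It remains to bound the mean $\bar u$ of $u$. By (10) and (12), $\theta=\lambda d\bar u/(1+Jd)+O(1/n)$. Since $\|w\|_1=O(1)$, averaging (17) gives $\bar u=\lambda_0\bar u+O(1/n)$. So $\|\Pi u\|_1=O(1)$. The $O(1)$ errors are negligible because $n\lambda^\ell\ge(c\lambda)^\ell\to\infty$. ∎

### E. The retrieval modularity

For $\tau\in[1/c,1]$, let $X^{(\tau)}$ be the series (4) with $1/n$ replaced by $\tau$. Shifting the index shows that $X$ has the law of $\lambda^\ell X^{(\tau)}$ with $\tau=c^\ell/n$. The next lemma is proved in Appendix A.

**Lemma 4.** *Suppose $c^\ell/n\to\tau$. The empirical distribution, over directed edges $i\to j$ of $G$, of the $2r$ numbers $\lambda^{-\ell}(\mathcal G\chi_a)_{i\to j}$ and $\lambda^{-\ell}(\mathcal G\chi_a)_{j\to i}$ converges in probability to the law of $2r$ independent copies of $X^{(\tau)}$.*

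*Proof of Theorem 2.* The law of $X^{(\tau)}$ is infinitely divisible with infinite Lévy measure, so it has no atoms [12, Theorem 27.4]. It also depends continuously on $\tau$. The quantities in (5) are unchanged by scaling, so they are continuous functions of $\tau=c^\ell/n$. It therefore suffices to work along subsequences on which $\tau$ converges.

At a fixed point, $h_i=u_{i\to j}+f(u_{j\to i})$ for each edge of $G$. By Lemmas 3 and 4, the empirical distribution of $(h_i,h_j)/(A\lambda^\ell)$ converges to the law of $(Y+\lambda Y',\,Y'+\lambda Y)$, built from $X^{(\tau)}$. Neither coordinate has an atom at zero, so the distribution of the signs converges too.

Let $p$ be the probability that the first coordinate is positive, and $p_{11}$ the probability that both are. The whiskers have only $O(1)$ nodes and edges. So the modularity converges to
$$(1-2p+2p_{11})-p^2-(1-p)^2=2(p_{11}-p^2),$$
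which proves (5).

This is twice the covariance of two indicators that are nondecreasing in $Y$ and $Y'$. Their covariance conditional on $Y$ is nonnegative. Their conditional means are nondecreasing functions of $Y$ that tend to $0$ at $-\infty$ and to $1$ at $+\infty$.

Moreover, $Y$ is unbounded in both directions. Indeed $X^{(\tau)}$ is clearly unbounded above, and the event $P_0=\dots=P_K=0$ shifts it by $-\tau\sum_{t=0}^K(c\lambda)^t$. Hence $0<p<1$, and the two conditional means have strictly positive covariance. Continuity in $\tau$ makes these bounds uniform in $n$.

Now let $\lambda\uparrow1/\sqrt c$. The part of $X^{(\tau)}$ with $t<0$ stays bounded in $L^1$. The part with $t\ge0$ has variance $V=\tau/(1-c\lambda^2)\to\infty$, and all its higher cumulants lie between $0$ and $V$. So $X^{(\tau)}/\sqrt V$ tends to a standard Gaussian, uniformly in $\tau$. The rescaled pair becomes Gaussian with correlation $2\lambda/(1+\lambda^2)$, evaluated at $\lambda=1/\sqrt c$. Thus $p\to1/2$, and the formula for Gaussian quadrant probabilities gives
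$$2(p_{11}-p^2)\to\frac1\pi\arcsin\frac{2\sqrt c}{c+1}=\frac2\pi\arctan\frac1{\sqrt c}.\qquad∎$$

*Proof of Corollary 3.* The first claim follows from (2) and (16). For the second, apply Lemma 3 to each position of the whisker, and Lemma 4 to the two anchors together. The two labels of a random node are asymptotically independent, and each has entropy bounded away from zero. ∎

## Appendix A: Counting non-backtracking walks

We prove Lemma 4. Let $N^a_t=B^t\chi_a$. Its entry at $i\to j$ counts the non-backtracking walks of length $t$ from $o_a$ to $i$ that do not arrive from $j$. Its average over directed edges is exactly $c^t/n$. Hence
$$\lambda^{-\ell}\mathcal G\chi_a=\sum_{t\ge-\ell}\lambda^t\left(N^a_{\ell+t}-\frac{c^{\ell+t}}n\right).$$
We show that the terms with $|t|>K$ are negligible as $K\to\infty$, and that the remaining counts are asymptotically independent Poisson variables.

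*Short walks.* The terms with $t<-K$ have average absolute value at most $2\sum_{t<-K}(c\lambda)^t$ in total. This tends to zero as $K\to\infty$.

*Long walks.* By (7), the terms with $t>K$ sum to a vector of norm at most $C\gamma_0^K\|N^a_\ell\|$. It suffices to show that $\|N^a_\ell\|^2/n$ is bounded in probability.

Let $W$ be the $n\times n$ matrix that counts non-backtracking walks of length $\ell$ between nodes. The average of $\|N^a_\ell\|^2$ over the anchor is at most $(d/n)\operatorname{tr}W^2$. The matrix $W$ is a polynomial $\pi_\ell$ in the adjacency matrix, with
$$\pi_\ell(2\sqrt c\,x)=c^{\ell/2}\left(U_\ell(x)-U_{\ell-2}(x)/c\right),$$
where $U_\ell$ is the Chebyshev polynomial of the second kind.

The trivial eigenvalue contributes $(dc^{\ell-1})^2=O(n^2)$ to the trace. The Kesten–McKay integral of $\pi_\ell^2$ is $dc^{\ell-1}$, the size of a sphere in the infinite tree. Within $n^{-\omega}$ of the support of that law, $\pi_\ell^2$ and its derivative are $O(\ell^4c^\ell)$. By rigidity, the other eigenvalues therefore contribute $(1+o(1))\,ndc^{\ell-1}=O(n^2)$, as required.

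*Walks of length near $\ell$.* We explore from both ends, as in [18]. Use the configuration model, in which directed edges correspond to half-edges.

Let $D=\lfloor3\ell/5\rfloor$. Grow trees from the anchors, breadth first, to depth $D$. Whenever a pairing reaches a node already seen, discard both of its half-edges. Each pairing does so with probability $O(n^{-2/5})$, and a discard at depth $t$ removes $O(c^{D-t})$ half-edges at depth $D$. The expected total loss is $o(c^D)$. So w.h.p. the set $H_a$ of unpaired half-edges at depth $D$ in the $a$-th tree has size $(1-o(1))dc^D$.

Now choose two independent uniform directed edges, and include their reversals. W.h.p. their four endpoints are distinct and new. From each of these four directed edges $e$, explore backward: generation 1 consists of the other $c$ half-edges at the tail of $e$, generation 2 of their $c^2$ descendants, and so on up to generation $\ell+K-D$. If a half-edge of generation $j$ is paired into $H_a$, record a *hit* of type $(e,a,j)$ and stop that branch.

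This takes $O(n^{2/5})$ pairings, so w.h.p. the backward trees meet neither themselves nor each other. Given the past, each pairing hits $H_a$ with probability $(1+o(1))c^D/n$. A hit in generation $j$ removes a fraction $c^{-j}$ of each later generation, so the expected fraction removed is $O(\ell c^D/n)=o(1)$. Generation $j$ thus makes $(1-o(1))c^j$ trials. By the Poisson limit for rare events, the numbers of hits of the types with $|D+j-\ell|\le K$ converge to independent Poisson variables with means $\tau c^{D+j-\ell}$.

Distinct hits give distinct walks, so the number of hits of type $(e,a,j)$ is at most $N^a_{D+j}(e)$. The latter has mean exactly $c^{D+j}/n$, which tends to the same Poisson mean. By Fatou's lemma the expected difference tends to zero, so the two agree w.h.p.

Since the limits for the two sampled edges are independent, the empirical distribution converges in probability. The configuration model is simple with probability bounded away from zero, so the same holds for $G$. Letting $K\to\infty$ proves the lemma. ∎

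## Appendix B: A positive density of whiskers

We prove Theorem 4. Let $y_0=(k-2)f(1)-J-1$ and $\kappa=(k-2)f'(y_0)$. Since $f'$ decays exponentially, we can choose $k$ so that $y_0\ge1$ and (14) holds with $D=0$. W.h.p. the number of whiskers is $r\le2\rho n$.

*The fixed points.* Given $\sigma$, start from $u=z=b=0$, with $y=\sigma_ay_0$ in clique $a$. Lemma 1 and (12) give $\|u^t\|\le C\sqrt{\rho n}$ and $|\theta^t|\le C\sqrt\rho$, with $C$ independent of $\rho$. Take $\rho$ small enough that $Jk|\theta^t|\le1/2$. By induction, every message in clique $a$ satisfies
$$\sigma_ay^t\ge(k-2)f(1)-J-\tfrac12=y_0+\tfrac12\qquad(t\ge1).$$
Lemma 2 now gives convergence to a stable fixed point $x^\sigma$, with
$$\|x^t-x^\sigma\|\le C\gamma_1^t\sqrt n. \tag{18}$$

*The local limit.* Let $\sigma$ be uniformly random. Run the same iteration with $\theta=0$ on the infinite $d$-regular tree, with whiskers and signs assigned in the same way. At each time the messages are bounded local functions of the whiskers, odd and nondecreasing in $\sigma$.

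By induction on $t$, oddness and the law of large numbers give $\theta^t\to0$ in probability on the finite graph. So the local statistics of $x^t$ converge to those of the tree iteration. By (18), the tree iteration converges geometrically in $L^2$, hence almost surely. Its limit is a fixed point that describes the local statistics of $x^\sigma$. The same holds jointly for two independent sign vectors.

*The marginals.* Let $\hat h$ be the limiting value of $h_i$ at the root. Flipping one sign from $-1$ to $+1$ weakly increases every message, and changes that whisker's outgoing message from negative to positive. It therefore strictly increases every message on the path to the root, and so strictly increases $\hat h$.

We finish with Erdős's argument for the Littlewood–Offord problem [19]. Condition on the positions of the whiskers and on all but $N$ of the signs. The choices of the remaining signs with $\hat h=0$ form an antichain, so by Sperner's theorem they have probability $O(N^{-1/2})$. Letting $N\to\infty$ shows that $\hat h\ne0$ almost surely.

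Thus $\mathbb E\tanh^2\hat h>0$, and the signs of the $h_i$ converge in distribution along with the $h_i$. Given the positions of the whiskers, $\operatorname{sgn}\hat h$ is uniform by oddness. Two independent sign vectors therefore give the root the same label with probability $1/2$. ∎
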